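# Every Linear-Rate Passive Learner Yields an Exponential-Rate Interactive Learner

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that we have a supervised learning algorithm, which we can run but not inspect, and an expert who answers arbitrary yes/no queries about our unlabeled data. How much faster can we learn? Hanneke, Karbasi, Moran and Velegkas showed that, in the realizable setting, such queries improve the universal rate $1/n$ to $e^{-n}$. Their algorithm needs a winning strategy in an infinite game on the concept class, and it enumerates the possible labelings of a large sample.

We show that this speedup needs no access to the class. A single black-box reduction turns every passive learner with universal rate $1/n$ into an interactive learner with universal rate $e^{-n}$. It makes $O(n^4)$ calls to the passive learner, some of them by the expert. If the passive learner has expected error at most $d/s$ from $s$ examples on every realizable distribution, for a known $d$, then $O(d\log(1/\varepsilon))$ queries and an expected $O(\log(1/\varepsilon))$ calls give expected error $\varepsilon$. This number of queries is optimal in the worst case.

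In our reduction the expert rehearses the learner's future training runs in reverse order. We prove that the expert's calls are necessary. If only the learner makes calls, then no black-box algorithm with $2^{o(n)}$ calls attains an exponential rate on all classes of VC dimension one, even with an ERM oracle.

## 1 Introduction

The learning curve of a passive algorithm records its error as a function of the number of labeled examples. That of an interactive algorithm records its error as a function of the number of queries it puts to an expert. Hanneke, Karbasi, Moran and Velegkas [HKMV22] compared the two in the universal framework of [BHM+21], allowing arbitrary binary queries. They found that every class with optimal passive rate $1/n$ has optimal interactive rate $e^{-n}$. Label queries alone do not always achieve this [HKMV24].

This is a theorem about concept classes, and it does not tell the owner of a good passive algorithm how to benefit from interaction. The interactive algorithm of [HKMV22] is built from scratch. It solves a Gale–Stewart game to obtain a partial concept class of some finite VC dimension $d$, and then runs binary search over the roughly $m^d$ labelings of $m$ points. That paper lists the design of efficient algorithms as an open direction.

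We ask whether a *given* passive algorithm can be made exponentially faster, using nothing but a few runs of that algorithm. For label queries, reductions of this kind were studied by Hanneke [Han12], who obtained asymptotic savings for VC classes. Those savings are not exponential in general.

**The Natural Reduction.** Suppose the passive algorithm has error $d/s$ on $s$ examples. We can train it on $s$ examples, predict the labels of $2s$ new ones, ask the expert for the mistakes, and repeat. This is a form of prequential coding [Daw84]. Each round has about $d$ mistakes, and locating one costs about $\log(s/d)$ queries. Reaching $m$ examples therefore costs about $d\log^2(m/d)$ queries, which gives the rate $e^{-\sqrt n}$. Boosting [Sch90, Fre95] meets the same barrier, because it names about $d\log m$ examples at $\log m$ bits each.

Bounded sample compression schemes avoid the barrier. For VC dimension $d$, the scheme of [MY16] gives $2^{O(d)}\log m$ bits, and the recent scheme of [CGJ+26] gives $O(d^2\log^2 d\,\log m)$ bits. However, these are results about total classes of finite VC dimension. A good learning curve does not by itself imply bounded compression, as partial concept classes show [AHHM21].

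We show that the barrier can be passed for every passive learner with a linear universal rate. We also show that doing so with few calls requires an expert who can predict what the learner will do.

### 1.1 Main Results

Let $\mathcal X$ be a Polish space and $\mathbb H\subseteq\{0,1\}^{\mathcal X}$ a concept class. For a distribution $\mathrm P$ on $\mathcal X\times\{0,1\}$, write $\mathrm{er}(h)=\mathrm P\{(x,y):h(x)\ne y\}$. We call $\mathrm P$ *realizable* if $\inf_{h\in\mathbb H}\mathrm{er}(h)=0$. A *passive learner* $\mathbb A$ maps labeled samples to classifiers. An *interactive algorithm* with budget $n$ sees finitely many unlabeled examples, asks at most $n$ binary queries about the target, and outputs a classifier $\hat h_n$. Logarithms are in base 2. Appendix A gives the remaining details.

**Definition 1** ([BHM+21, HKMV22]). *A passive learner has* universal rate $1/n$ *for $\mathbb H$ if, for every realizable $\mathrm P$, there is $C$ such that its expected error on $s$ examples is at most $C/s$ for all $s\geq 1$. An interactive algorithm has* universal rate $e^{-n}$ *for $\mathbb H$ if, for every realizable $\mathrm P$, there are $C,c>0$ with $\mathbb E[\mathrm{er}(\hat h_n)]\le Ce^{-cn}$ for all $n$.*

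A *black-box* algorithm is not told $\mathbb H$. It has only a subroutine, such as $\mathbb A$. A query may ask the expert to run the subroutine, and we count the calls of both parties.

**Theorem 1.** *There is a single black-box interactive algorithm with the following property. For every class $\mathbb H$ and every passive learner $\mathbb A$ with universal rate $1/n$ for $\mathbb H$, the algorithm with subroutine $\mathbb A$ has universal rate $e^{-n}$ for $\mathbb H$. With budget $n$, the learner and the expert together call $\mathbb A$ at most $O(n^4)$ times.*

The class may have infinite VC dimension, and $\mathbb A$ need not be proper or fit its training data. The algorithm recovers the labels of a large random sample and outputs the result of training $\mathbb A$ on it. Every other call is on a smaller, correctly labeled sample.

Theorem 1 rests on a coding theorem that holds for any label set. For a positive integer $d$, call $\mathbb A$ *$d$-linear* on a sequence of labeled examples if, for every distribution $Q$ on those examples and every $s\ge1$, its expected error under $Q$ after $s$ i.i.d. draws from $Q$ is at most $d/s$.

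**Theorem 2.** *Let the label set be arbitrary, let $m,d\ge1$, and put $L=\max\{0,\lceil\log(m/8d)\rceil\}$. An encoder holds $m$ labeled examples and a decoder holds the same examples without labels. They share randomness and can call $\mathbb A$. There is a one-message protocol with the following properties.*

- *The decoder always recovers all $m$ labels.*
- *Each party calls $\mathbb A$ at most $2L$ times, on correctly labeled samples of total size at most $2m$.*
- *If $\mathbb A$ is $d$-linear on the examples, the message contains in expectation at most $28d$ labels and $207\,dL$ further bits.*

Apart from the calls, each party evaluates the resulting classifiers on the $m$ points and performs $O(L)$ rounds of sampling and sorting.

**Corollary 1.** *Let the labels be binary, and suppose that $\mathbb A$ has expected error at most $d/s$ for all $s$ and all realizable distributions. Then a black-box algorithm that knows the integer $d$ achieves*
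$$\mathbb E[\mathrm{er}(\hat h_n)]\le 4\cdot 2^{-n/(500d)}$$
*on every realizable distribution. It makes an expected $O(1+n/d)$ calls, including those of the expert.*

**Oblivious Experts.** Label and membership queries, and queries of the form "does this classifier err on this set?", can be answered from the target alone.

**Definition 2.** *A black-box algorithm is* oblivious *if only the learner calls the subroutine. Each query is an arbitrary binary function of the target, chosen by the learner from what it has seen so far.*

The natural reduction is oblivious. It gives the following standard bound.

**Proposition 1.** *Let $\mathrm P$ be realizable, and suppose that $\mathbb A$ has expected error at most $d/s$ on $\mathrm P$ for all $s$. Then an oblivious algorithm that knows the integer $d$ has expected error $O(2^{-c\sqrt{n/d}})$ on $\mathrm P$ and makes $O(1+\sqrt{n/d})$ calls. Here $c>0$ is an absolute constant.*

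Our last result shows that oblivious algorithms with few calls cannot do much better. It holds even with an *ERM oracle*, which returns a concept consistent with any given finite labeled sample or reports that none exists.

**Theorem 3.** *There is an absolute constant $C$ for which the following holds. Let $d\ge1$, and consider an oblivious algorithm on the domain $\mathbb N$ that makes at most $q(n)\ge1$ calls to an ERM oracle when its budget is $n$. Put*
$$v(n)=1+\frac{\log q(n)}{d},\qquad \varepsilon(n)=2^{-C\left(v(n)+\sqrt{n\,v(n)/d}\right)}.$$
*For every $n$ there are a class of VC dimension at most $d$, an ERM oracle for it, and a realizable distribution such that $\mathbb E[\mathrm{er}(\hat h_n)]\ge\varepsilon(n)$. There is also a single such triple for which this holds for infinitely many $n$.*

Three cases are worth recording.

- With $2^{o(n)}$ calls, exponential universal rates cannot be guaranteed, even for $d=1$.
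- For fixed $d$ and polynomially many calls, the best rate is $e^{-\sqrt n}$, up to a factor $O(\sqrt{\log n})$ in the exponent.
- With $2^{O(d)}$ calls, reaching a small error $\varepsilon$ requires $\Omega(d\log^2(1/\varepsilon))$ queries in the worst case.

When the class is known and computation is free, as in [HKMV22], there is no distinction between oblivious and general queries. For black-box algorithms with few calls, the distinction changes the learning curve.

### 1.2 Examples

**Example 1** (VC classes). For a class of VC dimension $d$, the majority vote of three ERM classifiers has expected error $O(d/s)$ (Theorem 4 in Appendix A). Corollary 1 then gives error $\varepsilon$ from $O(d\log(1/\varepsilon))$ queries, $O(d/\varepsilon)$ unlabeled examples, and an expected $O(\log(1/\varepsilon))$ ERM calls. The number of calls does not depend on $d$. The number of queries is optimal in the worst case by the packing bound of [KMT93], since $d$ thresholds on $d$ disjoint intervals have an $\varepsilon$-packing of size $(c/\varepsilon)^d$.

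**Example 2** (Infinite VC dimension). Every measurable class with no infinite VCL tree has a passive learner with universal rate $1/n$ [BHM+21]. Theorem 1 applies to any such learner, however it was designed. In particular, the exponential upper bound of [HKMV22] follows from the passive rate alone, with no second use of the game.

**Example 3** (Large label sets). Suppose that labels are arbitrary strings and that $\mathbb A$ is $d$-linear. By Theorem 2, the expert writes out only $O(d)$ labels in expectation, however large $m$ is. All the other labels are conveyed by $O(d\log(m/d))$ bits, independently of the size of the label set.

**Example 4** (A guarantee under one marginal is not enough). For $k\ge1$, let $\mathcal X_k$ be disjoint sets of $2^k$ points, each point having mass $4^{-k}$. Consider the targets with exactly one positive point in each $\mathcal X_k$. Under this marginal, memorizing the positive examples gives error $\sum_k4^{-k}(1-4^{-k})^s=O(1/s)$.

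Now choose the positive points uniformly and independently, and let $K=\lceil2\sqrt n\rceil$. Given its coins and unlabeled data, an interactive algorithm has at most $2^n$ possible outputs. It is therefore correct on all of $\mathcal X_1,\dots,\mathcal X_K$ with probability at most $2^{n-K(K+1)/2}\le2^{-n}$. These probabilities are summable, so for almost every target the expected error is at least $4^{-K}/2$ for all large $n$. Thus $e^{-\sqrt n}$ cannot be improved here, even with unlimited computation. Theorem 1 must use the guarantee of $\mathbb A$ under other marginals.

### 1.3 Techniques

**Advance Hints.** A mistake that the learner will make in a late round is expensive to locate, because it hides among many examples. We let the expert reveal a few such future mistakes early, as *hints*. A classifier trained with the hints corrects many other future mistakes. Those mistakes then lie in the small set where it disagrees with a classifier trained without hints.

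**A Backward Pass.** The hints must be located too. We choose them from the last round to the first, keeping an *inventory* of the examples that the learner must know in advance. Each step keeps a random sample of the inventory and the examples that this sample fails to explain, in the spirit of Clarkson's sampling technique [Cla95]. The inventory has expected size $O(d)$, and an example costs $O(1)$ bits for each round that it spends there.

**Baire Category.** A universal learner has a different constant for each distribution, while the backward pass creates new distributions. We remove this dependence with the argument behind the uniform boundedness principle. The finite set of examples that it produces resembles a locking sequence [BB75].

## 2 Overview of the Proofs of the Main Results

**The Coding Theorem.** Identify the examples with their indices in $[m]$, and let $\mathrm{Err}(g)\subseteq[m]$ be the set on which $g$ is wrong. The encoder runs the procedure in Figure 1.

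---

**BackwardPass**: Input is $m$ labeled examples, a learner $\mathbb A$, and an integer $d$.

Let $s_j=4d\,2^j$, and let $L\ge0$ be least with $m\le2s_L$. Set $S_L=[m]$, $w_L\equiv0$ and $I_L=\emptyset$. For $j=L-1,\dots,0$, using fresh randomness:

1. Let $w_j(i)=1$ for $i\in S_{j+1}$, and $w_j(i)=w_{j+1}(i)/4$ otherwise. Let $Q_j$ be the distribution proportional to $w_j$. Draw two independent sequences $U_j,V_j\sim Q_j^{s_j}$, and let $S_j$ be the set of indices that occur in them.
2. Let $g_j=\mathbb A(U_j)$ and $C_j=I_{j+1}\cap\mathrm{Err}(g_j)$.
3. If $C_j=\emptyset$, let $b_j=0$. Otherwise draw $b_j\sim\mathrm{Bin}(s_j,2^{-j-1})$, and draw $b_j$ *hints* independently and uniformly from $C_j$.
4. Take the first $s_j-b_j$ entries of $V_j$, followed by the hints in increasing order. Apply a uniformly random permutation $\pi_j$, and let $h_j$ be the output of $\mathbb A$ on the result.
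5. Let $I_j=\big(S_{j+1}\cap\mathrm{Err}(g_j)\big)\cup\{\text{hints}\}\cup\big(C_j\cap\mathrm{Err}(h_j)\big)$.

*Figure 1: The encoder's backward pass.*

---

Step 1 uses no labels, so the decoder knows every $S_j$ and $w_j$. The decoder moves forward. From the labels of $S_j$ it computes $g_j$. Once it is told the inventory $I_j$, it can correct $g_j$ on $S_{j+1}$ and continue.

Any example that enters the inventory in round $j\ge1$ is classified wrongly by $g_j$ and correctly by $g_{j-1}$ or $h_{j-1}$. It therefore lies in a disagreement set that the decoder can compute, and this set has expected $w_j$-weight $O(d)$. If the example stays until round $k$, its weight is at least $4^{-(k-j)}$, so it can be named with $O(k-j+1)$ bits. The total cost is of order $dL+\sum_j|I_j|$.

**Universal Rates.** An *anchor type* $a$ consists of an integer $k\ge1$ and a finite nonempty list of positive integers, with repetitions allowed. Let $t(a)$ be the largest entry of the list, and let $d(a)=k^2$. For a labeled sequence $z$ of length at least $t(a)$, define a learner $\mathbb A_{a,z}$ as follows. It replaces each input example, independently with probability $1-1/k$, by $z_i$ for a uniformly random entry $i$ of the list. It then calls $\mathbb A$.

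We show that for some type $a$, a random $z$ has positive probability of making $\mathbb A_{a,z}$ a $d(a)$-linear learner on almost every fresh sample. The expert can search for a suitable type and sequence and name them with $O(\log n)$ bits. Fix an enumeration $a_1,a_2,\dots$ of the types.

---

**BlackBoxInteractive**: Input is a learner $\mathbb A$, an unlabeled stream, and a budget $n$.

1. Draw $n$ batches $z^1,\dots,z^n$ of $n$ examples each.
2. For $u=1,\dots,\lfloor n/2\rfloor$:
   - Draw a fresh pool $Z_u$ of $2^u$ examples.
   - A *candidate* is a pair $(r,i)\in[n]^2$ with $t(a_r)\le n$. Give each candidate fresh random coins. Its *message* consists of $(r,i)$, the labels of the first $t(a_r)$ examples of $z^i$, and the message of Theorem 2 for the pool $Z_u$, the learner $\mathbb A_{a_r,z^i}$ and the parameter $d(a_r)$.
   - Ask whether some candidate has a message of at most $n/2$ bits. If none has, leave the loop.
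3. Let $\hat u$ be the last round with a positive answer. If there is none, set $\hat u=0$ and output any classifier.
4. Ask for the bits of the first such message in round $\hat u$. Decode the labels of $Z_{\hat u}$ and output $\mathbb A(Z_{\hat u})$.

*Figure 2: The algorithm of Theorem 1.*

---

**The Lower Bound.** We give every point a hidden random depth. The concepts agree with the target at all depths below some threshold and are almost zero elsewhere. To make the oracle reveal one more layer, the learner must show it $\Omega(d)$ positive points that have not yet been revealed. An expert with access to the oracle can choose very deep points, which open many layers at once. An oblivious expert does not know the depths, so it has to supply new points for each layer. Oracle lower bounds for online learning also use hidden nested structure [AHR25]. The additional difficulty here is that a query may be any function of the target.

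## 3 Conclusion and Future Directions

In the realizable setting, a linear universal rate can be converted into an exponential one without looking inside the passive learner or the class. The conversion needs polynomially many training runs if the expert can run the learner, and exponentially many in the worst case if it cannot. Like the algorithm of [HKMV22], ours asks the expert about the labels of a large pool, so it is best suited to an expert that is itself a program.

Two questions remain open. We do not know whether polynomially many calls suffice when the passive learner has a slower universal rate, such as $1/\sqrt n$. Also, Theorem 3 is a statement about oracles, and it would be interesting to find an explicit class with the same behavior under a cryptographic assumption.

## References

[AHHM21] N. Alon, S. Hanneke, R. Holzman, S. Moran. A theory of PAC learnability of partial concept classes. FOCS 2021.

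[AHLZ24] I. Aden-Ali, M. M. Høgsgaard, K. G. Larsen, N. Zhivotovskiy. Majority-of-three: the simplest optimal learner? COLT 2024.

[AHR25] I. Attias, S. Hanneke, A. Ramaswami. Tradeoffs between mistakes and ERM oracle calls in online and transductive online learning. arXiv:2506.00135.

[BB75] L. Blum, M. Blum. Toward a mathematical theory of inductive inference. Information and Control, 1975.

[BHM+21] O. Bousquet, S. Hanneke, S. Moran, R. van Handel, A. Yehudayoff. A theory of universal learning. STOC 2021.

[CGJ+26] Y. Cai, V. Gupta, Y. Jiang, C. Liaw, A. Mehta, S. Moran, G. Velegkas, D. Wang, M. K. Warmuth. Near-quadratic sample compression for all VC classes. arXiv:2611.25011.

[Cla95] K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. JACM, 1995.

[Daw84] A. P. Dawid. Statistical theory: the prequential approach. JRSS A, 1984.

[Eli74] P. Elias. Efficient storage and retrieval by content and address of static files. JACM, 1974.

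[Fre95] Y. Freund. Boosting a weak learning algorithm by majority. Information and Computation, 1995.

[Han12] S. Hanneke. Activized learning: transforming passive to active with improved label complexity. JMLR, 2012.

[HKMV22] S. Hanneke, A. Karbasi, S. Moran, G. Velegkas. Universal rates for interactive learning. NeurIPS 2022.

[HKMV24] S. Hanneke, A. Karbasi, S. Moran, G. Velegkas. Universal rates for active learning. NeurIPS 2024.

[KMT93] S. R. Kulkarni, S. K. Mitter, J. N. Tsitsiklis. Active learning using arbitrary binary valued queries. Machine Learning, 1993.

[MY16] S. Moran, A. Yehudayoff. Sample compression schemes for VC classes. JACM, 2016.

[Sch90] R. E. Schapire. The strength of weak learnability. Machine Learning, 1990.

## A Omitted Details from Section 1

### A.1 The Learning Setting

We use the model of [HKMV22]. Each realizable $\mathrm P$ has a measurable target $f$ with $\mathrm{er}(f)=0$, and queries are answered truthfully according to $f$. All learners are universally measurable. A passive learner may be randomized. In that case each call in Figure 1 uses fresh shared coins, so that the decoder can reproduce it.

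Each query in our upper bounds is a function of the labels of finitely many sampled points. The learner draws all random coins and hands them to the expert as part of the query. Thus the upper bounds use only queries allowed in [HKMV22].

We use the following standard fact. If $\mathrm P$ is realizable, then almost surely every finite prefix of an i.i.d. sequence from $\mathrm P$ is consistent with some concept in $\mathbb H$. Indeed, a prefix of length $m$ fails to be so with probability at most $m\cdot\mathrm{er}(h)$ for every $h\in\mathbb H$. It follows that every distribution supported on the sequence is realizable.

### A.2 Preliminaries

**Theorem 4** ([AHLZ24]). *Let $\mathbb H$ have VC dimension $d$, let the target belong to $\mathbb H$, and fix any ERM rule. Under any marginal, the majority vote of the outputs of this rule on three independent samples of size $s$ has expected error $O(d/s)$.*

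The bound extends to every realizable distribution, since such a distribution is a limit in total variation of distributions labeled by members of $\mathbb H$. Hence an ERM oracle provides, at three calls per run, a passive learner that satisfies the assumptions of Theorem 1, Corollary 1 and Proposition 1. In particular, Theorem 3 also limits oblivious algorithms whose subroutine is such a learner.

## B Exponential Rates

### B.1 The inventory is small

We use the notation of Figure 1 and write $w(B)=\sum_{i\in B}w(i)$. If $L=0$, the encoder sends all $m\le8d$ labels, so assume $L\ge1$.

Since $w_{L-1}\equiv1$, every weight $w_j(i)$ with $j<L$ is a power of $1/4$ in $(0,1]$. Moreover,
$$w_{j+1}(i)\le4w_j(i),\qquad w_j([m])\le8s_j. \tag{1}$$
The first inequality follows from the definition. The second follows by downward induction, because $|S_{j+1}|\le2s_{j+1}=4s_j$ and $w_{j+1}([m])/4\le2s_{j+1}=4s_j$.

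**Lemma 1.** *If $\mathbb A$ is $d$-linear on the examples, then for all $0\le j<L$,*
$$\mathbb E\,w_j(\mathrm{Err}(g_j))\le8d,\qquad \mathbb E\,w_j(\mathrm{Err}(h_j))\le16d,\qquad \mathbb E\,b_j\le2d,\qquad \mathbb E|I_j|\le20d.$$

*Proof.* Condition on all randomness of the rounds above $j$. This fixes $Q_j$ and $I_{j+1}$. Since $U_j$ is i.i.d. from $Q_j$, we have $\mathbb E\,Q_j(\mathrm{Err}(g_j))\le d/s_j$. Together with (1), this gives the first bound.

Now condition also on $g_j$, which fixes $C_j$. Let $\eta=2^{-j-1}\le1/2$. Then $\eta s_j=2d$, which gives the third bound.

Suppose that $C_j\ne\emptyset$. The multiset on which $h_j$ is trained has the law of $s_j$ independent draws from
$$(1-\eta)\,Q_j+\eta\,\mathrm{Unif}(C_j).$$
It is presented in a uniformly random order, so the training sequence is i.i.d. from this mixture. By $d$-linearity,
$$(1-\eta)\,\mathbb E\,Q_j(\mathrm{Err}(h_j))+\eta\,\frac{\mathbb E|C_j\cap\mathrm{Err}(h_j)|}{|C_j|}\le\frac d{s_j}.$$
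Both terms are nonnegative, so
$$\mathbb E\,Q_j(\mathrm{Err}(h_j))\le\frac{2d}{s_j},\qquad \mathbb E|C_j\cap\mathrm{Err}(h_j)|\le\frac{|C_j|}2.$$
These inequalities also hold when $C_j=\emptyset$, since $h_j$ is then trained on draws from $Q_j$. The first of them and (1) give the second bound of the lemma.

Finally, $w_j=1$ on $S_{j+1}$, so $|S_{j+1}\cap\mathrm{Err}(g_j)|\le w_j(\mathrm{Err}(g_j))$. Removing the conditioning and using $C_j\subseteq I_{j+1}$, we obtain
$$\mathbb E|I_j|\le8d+2d+\tfrac12\,\mathbb E|I_{j+1}|.$$
Since $I_L=\emptyset$, the last bound follows by induction. $\square$

### B.2 Encoding and decoding

We need a weighted form of the classical code for sparse sets [Eli74].

**Lemma 2.** *Suppose both parties know a finite ordered set $D$ and weights $w(i)\in\{1,\frac12,\frac14,\dots\}$. Then every $B\subseteq D$ has a self-delimiting description of length at most*
$$w(D)+1+\sum_{i\in B}\Big(1+\log\frac1{w(i)}\Big).$$

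*Proof.* Sort $D$ by nonincreasing weight, and lay out its elements as consecutive intervals of lengths $w(i)$, starting at $0$. The left endpoint of each interval is a multiple of its length. So each interval is a dyadic subinterval of some $[r,r+1)$ with $r$ an integer, and it has a binary address of length $\log(1/w(i))$ there. The addresses within one unit interval are prefix-free.

For each of the $\lceil w(D)\rceil$ unit intervals, write a $1$ followed by the address for every member of $B$ that it contains, and then write a $0$. $\square$

*Proof of Theorem 2.* Put $I_{-1}=\emptyset$ and $N_j=I_j\setminus I_{j-1}$. Let $D_0=[m]$. For $j\ge1$, let $D_j$ be the set of examples on which $g_j$ differs from at least one of $g_{j-1}$ and $h_{j-1}$.

**New examples lie in $D_j$.** Let $j\ge1$ and $i\in N_j$. All three sets in Step 5 are contained in $\mathrm{Err}(g_j)$, so $g_j$ is wrong on $i$. If $g_{j-1}$ and $h_{j-1}$ were both wrong on $i$, then $i$ would belong to $C_{j-1}\cap\mathrm{Err}(h_{j-1})\subseteq I_{j-1}$, a contradiction. So one of them is correct on $i$, and $i\in D_j$.

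**The message.** The message begins with the labels of $S_0$. Then, for $j=0,\dots,L-1$, it contains:

- (a) one bit for each element of $I_{j-1}$, saying whether it belongs to $I_j$;
- (b) the set $N_j\subseteq D_j$, coded by Lemma 2 with the weights $w_j$;
- (c) the labels of $N_j$, written out if $j=0$, and otherwise given by one bit each that points to a correct classifier among $g_{j-1},h_{j-1}$;
- (d) for each element of $I_j$, its multiplicity among the hints of round $j$ in unary, which takes $|I_j|+b_j$ bits in total.

**Decoding.** Suppose the decoder knows the labels of $S_j$. If $j\ge1$, suppose it also knows $g_{j-1}$, $h_{j-1}$, and $I_{j-1}$ with its labels. It computes $g_j$ and $D_j$. From (a)–(c) it obtains $I_j$ with its labels. From (d), $V_j$ and $\pi_j$ it rebuilds the training sequence of Step 4 and computes $h_j$.

Every mistake of $g_j$ on $S_{j+1}$ lies in $I_j$, so the decoder now knows the labels of $S_{j+1}$. By induction it recovers the labels of $S_L=[m]$. This argument assumes nothing about $\mathbb A$.

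Each party makes two calls of size $s_j$ for each $j<L$. By the minimality of $L$, we have $s_{L-1}<m/2$, and the total size is less than $4s_{L-1}<2m$.

**The length.** Let $i\in N_j$, and let $k\ge j$ be largest with $i\in I_j\cap\dots\cap I_k$. Then $i\notin I_{k+1}$. The last two sets in the definition of $I_k$ are contained in $I_{k+1}$, so $i$ belongs to the first, and hence to $S_{k+1}$. Thus $w_k(i)=1$, and (1) gives $w_j(i)\ge4^{-(k-j)}$. Therefore
$$1+\log\frac1{w_j(i)}\le2(k-j+1).$$
The right side is twice the number of rounds in this stay of $i$ in the inventory. Different stays of the same example are disjoint, so
$$\sum_{j}\sum_{i\in N_j}\Big(1+\log\frac1{w_j(i)}\Big)\le2\sum_j|I_j|.$$
Adding up (a)–(d), the number of bits is at most
$$\sum_{j=0}^{L-1}\big(5|I_j|+w_j(D_j)+1+b_j\big).$$

Now suppose that $\mathbb A$ is $d$-linear. We have $w_0(D_0)\le32d$. For $j\ge1$, we have $D_j\subseteq\mathrm{Err}(g_j)\cup\mathrm{Err}(g_{j-1})\cup\mathrm{Err}(h_{j-1})$. So (1) and Lemma 1 give
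$$\mathbb E\,w_j(D_j)\le8d+4\cdot8d+4\cdot16d=104d.$$
The expected number of bits is therefore at most $(100d+104d+1+2d)L\le207dL$. The expected number of labels written out is at most $2s_0+\mathbb E|I_0|\le28d$. $\square$

For binary labels, each written label is one bit. If $\mathbb A$ is $d$-linear on the examples and $u\ge\max\{L,1\}$, the expected length is at most $235du$. By Markov's inequality,
$$\Pr[\text{the message has at most }470du\text{ bits}]\ge\tfrac12. \tag{2}$$

### B.3 Uniform rates

*Proof of Corollary 1.* Let $u=\lfloor n/(500d)\rfloor$. The bound is trivial if $u=0$. Otherwise draw $m=8d\,2^u$ unlabeled examples, so that $L=u$. Almost surely every distribution on these examples, with their true labels, is realizable. So $\mathbb A$ is $d$-linear on them.

For up to $u$ independent choices of the coins, ask whether the message has at most $470du$ bits. At the first positive answer, ask for the message, decode it, and output the result of training $\mathbb A$ on all $m$ examples. This uses at most $u+470du\le n$ queries.

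By (2), all attempts fail with probability at most $2^{-u}$. Hence
$$\mathbb E[\mathrm{er}(\hat h_n)]\le2^{-u}+d/m\le2^{1-u}\le4\cdot2^{-n/(500d)}.$$
The expected number of attempts is at most two, so the expected number of calls is $O(u)$. $\square$

### B.4 Universal rates

In this section $\mathbb A$ has universal rate $1/n$ for $\mathbb H$.

**Lemma 3.** *Let $z=(z_1,z_2,\dots)$ be a labeled sequence whose finite prefixes are all consistent with $\mathbb H$. There is an anchor type $a$ such that $\mathbb A_{a,z}$ is $d(a)$-linear on $z$.*

*Proof.* Let $\Delta$ be the set of probability distributions on the indices of $z$. It is a complete metric space under the $\ell_1$ distance. For $Q\in\Delta$, let $r_s(Q)$ be the expected error of $\mathbb A$ under $Q$ after $s$ draws from $Q$. This is the expectation of a $[0,1]$-valued function of $s+1$ independent indices, so it is continuous in $Q$. Hence the sets
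$$F_M=\{Q\in\Delta:r_s(Q)\le M/s\text{ for all }s\ge1\},\qquad M=1,2,\dots,$$
are closed. They cover $\Delta$, because every $Q\in\Delta$ is realizable. By the Baire category theorem, some $F_M$ contains an open ball.

Uniform distributions on finite lists are dense in $\Delta$, so the ball contains one of them, say $Q_0$. Choose $k\ge M$ so large that
$$Q'=(1-1/k)\,Q_0+Q/k$$
lies in the ball for every $Q\in\Delta$. This is possible because $\|Q'-Q_0\|_1\le2/k$. Let $a$ consist of $k$ and the list of $Q_0$.

If $\mathbb A_{a,z}$ receives $s$ independent draws from $Q$, then $\mathbb A$ receives $s$ independent draws from $Q'$. Since $Q\le kQ'$, the expected error under $Q$ is at most $k\,r_s(Q')\le k^2/s$. $\square$

**Lemma 4.** *For every realizable $\mathrm P$ there are an anchor type $a$ and a number $\rho>0$ such that, for every $m$ and $\mathrm P^m$-almost every sample $Z$,*
$$\Pr_{z\sim\mathrm P^{t(a)}}\big[\mathbb A_{a,z}\text{ is }d(a)\text{-linear on }Z\big]\ge\rho.$$

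*Proof.* By continuity, linearity needs to be checked only for finitely supported rational distributions, so the events below are measurable.

Lemma 3 applies to almost every infinite i.i.d. sequence from $\mathrm P$. There are countably many types, so some fixed type $a$ satisfies its conclusion with probability $\rho>0$. Let $t=t(a)$. Call a prefix $z$ of length $t$ *good* if, for every $m$, the learner $\mathbb A_{a,z}$ is $d(a)$-linear on $\mathrm P^m$-almost every sample.

Suppose that $z$ is not good. Then linearity fails with positive probability on samples of some size $m$. An i.i.d. continuation of $z$ contains infinitely many independent blocks of size $m$, so almost surely linearity fails on one of them. It then fails on the whole sequence as well.

Consequently, a random prefix is good with probability at least $\rho$. The lemma follows from Fubini's theorem. $\square$

*Proof of Theorem 1.* Consider the algorithm in Figure 2. It asks at most $n/2$ queries in Step 2 and at most $n/2$ in Step 4. There are at most $n/2$ rounds, at most $n^2$ candidates per round, and at most $n$ calls per candidate. So there are $O(n^4)$ calls. No pool that is used has more than $2^{\hat u+1}$ examples, so every call before the last has fewer than $2^{\hat u}$ examples.

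Fix a realizable $\mathrm P$. Take $a$ and $\rho$ from Lemma 4, and put $d=d(a)$ and $u^*=\lfloor n/(2000d)\rfloor$. Let $n$ be large enough that $a$ is among the first $n$ types, that $u^*\ge1$, and that $2\lceil\log n\rceil+t(a)\le n/4$. For the analysis, imagine that pools and coins are drawn for all rounds in advance.

Fix $u\le u^*$ and condition on $Z_u$. The $n$ candidates of type $a$ use independent batches and independent coins. By Lemma 4 and (2), each of them has probability at least $\rho/2$ of having a message of length at most $n/4+470du\le n/2$. Therefore
$$\Pr[\hat u<u^*]\le n\,(1-\rho/2)^n.$$

Decoding is exact for every candidate. So when $\hat u\ge u^*$, the output is $\mathbb A(Z_u)$ for some $u\ge u^*$, and its error is at most $\sum_{u\ge u^*}\mathrm{er}(\mathbb A(Z_u))$. Let $C$ be the constant of $\mathbb A$ for $\mathrm P$. Then
$$\mathbb E[\mathrm{er}(\hat h_n)]\le n\,(1-\rho/2)^n+2C\,2^{-u^*}.$$
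This decays exponentially in $n$. The finitely many smaller values of $n$ are absorbed into the constant. $\square$

## C Oblivious Algorithms

### C.1 The natural reduction

*Proof of Proposition 1.* Fix $u\ge1$ and let $s_j=4d\,2^j$. The learner keeps a classifier $g$ and a counter $j$, and aims to maintain $\mathrm{er}(g)\le2^{1-j}$. Initially $j=0$ and $g$ is arbitrary. An *attempt* has three steps.

1. Draw $s_{j+1}$ fresh examples and ask whether $g$ errs on at most $64d$ of them. If it does not, end the attempt.
2. Ask for the set of mistakes, which takes $O(d(j+1))$ queries. Train $\mathbb A$ on these examples to obtain $g'$.
3. Ask whether $g'$ errs on at most a fraction $\frac34\,2^{-j}$ of a fresh validation sample. If so, replace $g$ by $g'$ and increase $j$ by one.

Stop when $j=u$ or after $8u$ attempts, and output $g$. This uses $O(du^2)$ queries and at most $8u$ calls.

Choose the validation samples so large that each empirical error is within $2^{-u-2}$ of the true error, except with probability $4^{-u}$. As long as they are this accurate, the invariant is preserved, and every $g'$ with $\mathrm{er}(g')\le2^{-j-1}$ is accepted.

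Under the invariant, the expected number of mistakes in Step 1 is at most $16d$. The classifier that $\mathbb A$ would produce from those examples has expected error at most $2^{-j-3}$. By Markov's inequality, with probability at least $1/2$ there are at most $64d$ mistakes and this error is at most $2^{-j-1}$. Hoeffding's inequality now bounds the expected error of the output by $2^{1-u}+8u\,4^{-u}+e^{-2u}=O(2^{-u})$.

Take the largest $u$ that the budget allows, which is of order $\sqrt{n/d}$. If the budget does not allow $u=1$, the bound is trivial. $\square$

### C.2 The hard instance

Fix $d$ and an oblivious algorithm as in Theorem 3. For a budget $n$, put $q=q(n)$ and
$$w=\Big\lceil7+\frac2d\log(10q)\Big\rceil,\qquad J=\Big\lceil16+4\sqrt{\frac n{dw}}\Big\rceil,\qquad \Lambda=Jw.$$
Then $\Lambda=O\big(v(n)+\sqrt{nv(n)/d}\big)$, and $\Lambda\to\infty$ as $n\to\infty$. Choose budgets $n_1<n_2<\cdots$, with $n_1$ arbitrary, whose parameters satisfy $\Lambda_{i+1}>2\Lambda_i$. In particular, $\Lambda_i\ge i$. The set of possible depths is
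$$\mathcal L=\{0\}\cup\{\Lambda_i+tw_i:i\ge1,\ 0\le t\le J_i\}.$$

**The distribution.** Partition $\mathbb N$ into finite blocks $\mathcal X_1,\mathcal X_2,\dots$, whose sizes are chosen in Step 4 below. The marginal gives $\mathcal X_i$ mass $2^{-i}$ and is uniform on it. Independently for each $x\in\mathbb N$, draw a depth $\ell(x)\in\mathcal L$ and a label $f(x)$ with
$$\Pr[\ell(x)\ge\lambda]=2^{-\lambda}\quad(\lambda\in\mathcal L),\qquad \Pr[f(x)=1\mid\ell(x)]=2^{-\ell(x)-1}.$$
Note that $\Pr[\ell(x)=\lambda]\ge2^{-\lambda-1}$ for every $\lambda\in\mathcal L$. The target is $f$.

**The class.** Let $\mathbb H_\lambda$ consist of the functions that equal $f$ on $\{\ell<\lambda\}$ and take the value $1$ on fewer than $d$ points of $\{\ell\ge\lambda\}$. Let $\mathbb H=\{f\}\cup\bigcup_{\lambda\in\mathcal L}\mathbb H_\lambda$. This class is countable.

**The oracle.** Given a finite labeled sample $\sigma$, let $B$ be the set of points that it labels $1$. Let $\lambda(\sigma)$ be the least $\lambda\in\mathcal L$ with $|B\cap\{\ell\ge\lambda\}|<d$. Let $h_\sigma\in\mathbb H_{\lambda(\sigma)}$ equal $f$ on $\{\ell<\lambda(\sigma)\}$ and equal the indicator of $B$ elsewhere. The oracle returns $h_\sigma$ if it is consistent with $\sigma$, and reports "none" otherwise.

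**Lemma 5.** *The class $\mathbb H$ has VC dimension at most $d$, and the oracle is an ERM oracle for $\mathbb H$.*

*Proof.* Given $d+1$ points, let $x$ be one of least depth. A concept that differs from $f$ at $x$ lies in some $\mathbb H_\lambda$ with $\lambda\le\ell(x)$. It therefore cannot label all of the other $d$ points by $1$. So the points are not shattered.

If $\sigma$ is consistent with a member of $\mathbb H_\lambda$, then $\lambda\ge\lambda(\sigma)$, so $\sigma$ agrees with $f$ on $\{\ell<\lambda(\sigma)\}$. The same holds if $\sigma$ is consistent with $f$. In both cases $h_\sigma$ is consistent with $\sigma$. $\square$

### C.3 Oblivious queries require slower rates

*Proof of Theorem 3.* Fix $i$, and drop this index from $n,w,J,\Lambda$. We show that
$$\Pr\big[\mathrm{er}(\hat h_n)\ge2^{-6\Lambda}\big]\ge\tfrac12, \tag{3}$$
where the probability is also over $(\ell,f)$.

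Let $\omega$ denote the algorithm's coins and unlabeled data. The marginal is fixed, so $\omega$ is independent of $(\ell,f)$. For $0\le t\le J$, put $\lambda_t=\Lambda+tw$ and $G_t=\{\ell\ge\lambda_t\}$.

**A simulated oracle.** The simulation keeps a *stage* $t$, initially $0$. It handles a call $\sigma$ with positive set $B$ as follows.

- If $|B\cap G_t|<d$, it gives the true oracle's answer. Here $\lambda(\sigma)\le\lambda_t$, so this answer is determined by $\sigma$, the truncated depths $\min(\ell,\lambda_t)$, and the values of $f$ outside $G_t$.
- Otherwise it *tests* the set $T$ of the $d$ smallest elements of $B\cap G_t$. If fewer than $d/2$ of them are positive under $f$, the test is *rejected* and the answer is "none". If at least $d/2$ are positive, the test is *accepted*. The simulation then sets $T_t=T$, moves to stage $t+1$, and handles the same call again.

The simulated run is aborted if it reaches stage $J$. Put $T_t=\emptyset$ if stage $t$ is never completed.

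**Step 1: The simulation is faithful.** For $t<J$, let $\mathcal F_t$ be the $\sigma$-field generated by $\omega$, $f$ and $\min(\ell,\lambda_t)$. The simulated run up to the end of stage $t$ is $\mathcal F_t$-measurable. This is where we use obliviousness: each answer of the expert depends only on $f$ and on what the learner has seen.

Given $\mathcal F_t$, the events $\{x\in G_{t+1}\}$ for $x\in G_t$ are independent, and each has probability at most $\beta=2^{1-w}$. Indeed, if $f(x)=0$, the probability is at most $2^{-\lambda_{t+1}}/2^{-\lambda_t-1}=\beta$. If $f(x)=1$, it is at most $2^{-2\lambda_{t+1}-1}/2^{-2\lambda_t-2}\le\beta$.

Consider a rejected test $T$ at stage $t$, and suppose that the true oracle would have returned a concept. Since $\lambda(\sigma)\ge\lambda_{t+1}$, that concept equals $f$ outside $G_{t+1}$. It also labels all of $T$ by $1$. So the more than $d/2$ points of $T$ with $f=0$ all lie in $G_{t+1}$. Given $\mathcal F_t$, this has probability at most $\beta^{d/2}\le1/(10q)$.

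There are at most $q$ rejected tests in total. Hence, with probability at least $9/10$, the simulated run coincides with the true run until it ends or is aborted.

**Step 2: Progress requires many new positive points.** Since $T_t$ is $\mathcal F_t$-measurable,
$$\mathbb E\sum_{t<J}|T_t\cap G_{t+1}|\le\beta dJ\le dJ/64.$$
With probability at least $15/16$, this sum is less than $dJ/4$. Each accepted test contains at least $d/2$ positive points. So on this event, an aborted run has
$$K:=\sum_{t<J}\big|\{x\in T_t:\ell(x)=\lambda_t,\ f(x)=1\}\big|\ge dJ/4.$$

**Step 3: The budget is too small to find them.** A *script* consists of $n$ answer bits and, for each $t<J$, either the number of the call during which stage $t$ ends or a symbol meaning "never". There are $2^n(q+1)^J$ scripts.

Condition on $(\omega,\ell)$. To *replay* a script, run the simulation, taking the expert's answers and the outcomes of the tests from the script. Stop if the algorithm exceeds its budget of queries or calls. The simulated run coincides with the replay of its own script.

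For a fixed script, the replay up to the end of stage $t$ reads $f$ only outside $G_t$. Given those values, the labels at depth $\lambda_t$ are independent, and each is $1$ with probability at most $2^{-\Lambda}$. Revealing the labels one depth at a time shows that the value of $K$ in this replay is stochastically dominated by $\mathrm{Bin}(dJ,2^{-\Lambda})$. A union bound over the scripts gives
$$\Pr[K\ge dJ/4]\le2^n(q+1)^J\,2^{dJ}\,2^{-\Lambda dJ/4}\le2^{\,n+Jdw-J^2dw/4}\le2^{-J^2dw/8}<\tfrac1{100}.$$
Here we used $\log(q+1)\le dw/2$, $w\ge2$, $n\le J^2dw/16$ and $J\ge16$. Together with Step 2, this shows that the simulated run is aborted with probability at most $1/16+1/100$.

**Step 4: A run that is not aborted has large error.** Let $Y=\{x\in\mathcal X_i:\ell(x)=2\Lambda\}$, a subset of $G_J$. Each point of $\mathcal X_i$ belongs to $Y$ independently with probability at least $2^{-2\Lambda-1}$.

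Condition on $\omega$, on $\ell$, and on the values of $f$ outside $G_J$. This fixes the outputs of all replays that are not aborted, and there are at most $2^n(q+1)^J$ of them. Each such output misclassifies the points of $Y$ independently, each with probability at least $2^{-2\Lambda-1}$.

By Hoeffding's inequality and a union bound, we can choose $|\mathcal X_i|$, depending only on $n,q,d$, so that the following two statements hold together with probability at least $9/10$:

- $|Y|\ge2^{-2\Lambda-2}|\mathcal X_i|$;
- each of these outputs misclassifies at least $2^{-2\Lambda-2}|Y|$ points of $Y$.

On this event, each of the outputs has error at least $2^{-i-4\Lambda-4}\ge2^{-6\Lambda}$. The exceptional probabilities in the four steps sum to $\frac1{10}+\frac1{16}+\frac1{100}+\frac1{10}<\frac12$. This proves (3).

**Fixing the instance.** Let $p_i$ be the conditional probability, given $(\ell,f)$, that $\mathrm{er}(\hat h_{n_i})\ge2^{-6\Lambda_i}$. By (3), $\mathbb E\,p_i\ge1/2$ for every $i$.

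In particular, some instance has $p_1\ge1/2$, and its expected error at budget $n_1$ is at least $2^{-6\Lambda_1-1}$. By Fatou's lemma, $\mathbb E[\limsup_ip_i]\ge1/2$. So some instance has $p_i\ge1/4$ for infinitely many $i$, and its expected error at those budgets is at least $2^{-6\Lambda_i-2}$. Since $n_1$ was arbitrary and $\Lambda=O\big(v(n)+\sqrt{nv(n)/d}\big)$, both claims of the theorem follow. $\square$
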